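# No Regret Beyond Strict Competition: Approximate Last-Iterate Convergence of Layered Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In games close to a network zero-sum game, smooth Q-Learning stays near an equilibrium. This guarantee deteriorates as exploration is reduced, whilst any fixed exploration rate can incur linear regret. We show that a different learning rule avoids the trade-off. The rule, *Layered Q-Learning*, is uncoupled and keeps Q-values on many time scales.

Suppose that $N$ agents, with at most $n$ actions and payoffs in $[0,1]$, observe their reward vectors and run the rule with a common clock and common parameters. The game may change in every round. If it stays within distance $\delta\le1/2$ of one network zero-sum game, then every sufficiently late iterate is an $O(\delta\log^3(1/\delta)\log^6(Nn))$-approximate Nash Equilibrium. The agents need not know $\delta$ or the zero-sum game. Each has regret $O(\sqrt{t\log n}+t^{1/2+\theta})$ against arbitrary rewards, for any chosen $\theta>0$.

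The equilibrium bound is optimal up to logarithmic factors. In the same setting, the standard Q-Learning dynamics guarantee no better than order $\sqrt\delta$ at any constant exploration rate. With vanishing exploration they can remain far from equilibrium for arbitrarily small $\delta$.

## 1 Introduction

Two things are commonly asked of a multi-agent learning rule. It should have no regret, so that each agent has a reason to use it whatever the others do. When all agents use it, their day-to-day play should approach an equilibrium. In network zero-sum games (NZSG) both are achievable [1, 2].

Exact zero-sum structure rarely survives modelling error or noise. Hussain, Belardinelli and Piliouras [3] therefore asked what remains of convergence in a game at distance $\delta$ from an NZSG. They proved that Q-Learning with exploration rate $T$ is asymptotically confined to within Kullback–Leibler divergence $N\delta/T$ of the Quantal Response Equilibrium of the NZSG, even if its trajectories are chaotic.

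This robustness is paid for by exploration. An agent who explores at rate $T$ can lose order $T$ in every round. Removing the loss requires $T\to0$, and then the bound says nothing. Section 4 shows that the dynamics themselves fail in this limit. We are left with the question of whether last-iterate convergence of no-regret learning can survive a small departure from strict competition, and at what cost.

**Summary of Main Contributions.** We show that it can, at a cost almost linear in $\delta$. Layered Q-Learning adds a correction to a slowly moving base learner, such as exponential weights. The correction is a weighted sum of responses to Q-values with widely separated discount rates. We assume payoffs in $[0,1]$ and observed reward vectors.

First, against arbitrary rewards, the correction costs at most $\sqrt t$ times a factor which may grow as slowly as we like (Theorem 1).

Second, suppose all agents use the rule with a common clock and parameters, and the games stay within $\delta$ of one, possibly weighted, NZSG. For the chosen parameter $m\ge2$, the $m$-th power mean of the agents' gains from deviating is then $\tilde O(\delta)$ in every late round (Theorem 2). For fixed $m$ and a polynomial schedule, the waiting time is polynomial in $1/\delta$ and $\log n$ and independent of $N$. Taking $m\approx\ln N$ gives the guarantee for every agent (Corollary 1). The games played need not be network games, and nobody has to find the nearest NZSG or tune a parameter to its distance.

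Our constants, including the exponent in the waiting time, are large and have not been optimised.

### 1.1 Related Work

Q-Learning converges in every NZSG at positive exploration rates [4], and [3] is the perturbed form of this result. In a fixed network game it converges exactly once exploration exceeds a threshold set by the degree and by the deviation of the edges from zero-sum [5]. Best-response dynamics also admit a Lyapunov argument in nearly zero-sum two-player games [6]. These are not no-regret guarantees. Regret testing reaches equilibrium in generic fixed games, but does so by random search [7].

For no-regret learners in near NZSG, MacQueen and Wright [8] bound the equilibrium error of the *time average* by $O(N\delta)$. Anagnostides and Sandholm [9], building on [1], treat optimistic gradient descent with a constant step under an approximate smoothness condition. They obtain an error of the order of the square root of the defect, for most agents in most rounds. Last-iterate convergence together with sublinear regret is known in exactly monotone games, with exact feedback [2] or unbiased noise [10, 11]. Corrupted play has been studied at the level of regret [12]. We know of no earlier no-regret rule whose iterates are all eventually $o(1)$-approximate equilibria, as $\delta\to0$, under arbitrary persistent perturbations of size $\delta$.

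Our construction borrows several ideas.

- The chain of regularised equilibria in Lemma 4 is related to the recursive regularisation of Allen-Zhu [13] and of Chen and Luo [14]. Those methods run their stages in sequence and control a final output. Here all stages run at once and every iterate must be controlled.
- Adding the outputs of online learners is due to Cutkosky [15].
- Enforcing constraints through a distance penalty follows Cutkosky and Orabona [16].
- The response map is a power of the $p$-norm link [17].
- The energy estimates follow the passivity view of Q-Learning [18].
- Spreading first-order filters over many time scales to gain robustness is a classical idea in feedback design, going back to Bode [19].

## 2 Preliminaries

A game $G$ has agents $k=1,\dots,N$, with $N\ge2$. Agent $k$ has $n_k$ actions, where $2\le n_k\le n$, and plays a mixed strategy $x_k$ in the simplex $\Delta_k$. Write $\Delta=\prod_k\Delta_k$. The reward vector $r_k(x)$ lists the expected payoffs of the actions of $k$ against $x_{-k}$. The gain from deviating is
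$$\operatorname{gap}^G_k(x)=\max_{y\in\Delta_k}\langle r_k(x),y-x_k\rangle .$$
We call $x$ an $\epsilon$-approximate Nash Equilibrium if all gaps are at most $\epsilon$. The regret of an agent after $t$ rounds is $\max_y\sum_{\tau\le t}\langle r(\tau),y-x(\tau)\rangle$.

**Network Zero-Sum Games.** A network game $Z$ has rewards $F_k(x)=\sum_{l\ne k}A^{kl}x_l$, where $A^{kl}=0$ for unconnected agents. It is a *weighted NZSG* if, for some weights $w_k>0$ summing to one,
$$\sum_kw_k\langle x_k,F_k(x)\rangle=0\qquad\text{for all }x\in\Delta .$$
An NZSG [20] is the case $w_k=1/N$. For profiles $v=(v_k)$ and $u=(u_k)$ we write $\langle v,u\rangle_w=\sum_kw_k\langle v_k,u_k\rangle$.

**Maximum Pairwise Difference.** Let $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The distance of [21], used in [3], can be written as
$$d(G,Z)=\max_k\max_{x\in\Delta}\operatorname{osc}\big(r_k(x)-F_k(x)\big).$$
A vector is *tangent* if its entries sum to zero. For tangent $u$ we have $|\langle v,u\rangle|\le\frac12\|u\|_1\operatorname{osc}v$.

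**Q-Learning Dynamics.** The standard dynamics with exploration rate $T$ are
$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(x)-\langle x_k,r_k(x)\rangle+T\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{QLD}$$

**The Response Map.** Fix a real number $m\ge2$ and set
$$q=\max(2,\ln n),\qquad\sigma=\max(m,q).$$
Let $m'$ and $q'$ be the conjugate exponents. In dimension at most $n$,
$$\|v\|_\infty\le\|v\|_q\le e\|v\|_\infty,\qquad\|u\|_{q'}\le\|u\|_1\le e\|u\|_{q'} .$$
The *response map* $\varphi$ is the gradient of the strictly convex function $\|v\|_q^m/m$:
$$\varphi(v)_i=\|v\|_q^{m-q}\,|v_i|^{q-1}\operatorname{sign}v_i,\qquad\varphi(0)=0 .$$
It is a homeomorphism of $\mathbb R^{n_k}$, and we apply it to profiles agent by agent. On profiles we use the norms
$$\|v\|=\Big(\sum_kw_k\|v_k\|_q^m\Big)^{1/m},\qquad\|u\|_*=\Big(\sum_kw_k\|u_k\|_{q'}^{m'}\Big)^{1/m'},$$
which are dual under $\langle\cdot,\cdot\rangle_w$. Then $\|\varphi(v)\|_*=\|v\|^{m-1}$ and $\langle v,\varphi(v)\rangle_w=\|v\|^m$. The associated Bregman divergence is
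$$D(v,h)=\tfrac1m\|v\|^m-\tfrac1m\|h\|^m-\langle v-h,\varphi(h)\rangle_w\ \ge0 .$$
We use the same notation for a single agent with weight one.

**Basic Estimates.** We need two propositions.

**Proposition 1.** *Let $Z$ be a weighted NZSG with $d(G,Z)\le1$ for some game $G$ with payoffs in $[0,1]$. For all $x,y\in\Delta$:*

*(a) $\langle F(x-y),x-y\rangle_w=0$.*

*(b) $\operatorname{osc}F_k(x)\le2$, and $\sum_kw_k\big(\operatorname{osc}F_k(x-y)\big)^m\le2^m\sum_kw_k\|x_k-y_k\|_1^m$.*

*Proof.* Expand the zero-sum identity to second order at an interior point. This gives $\langle F(v),v\rangle_w=0$ for every tangent profile $v$, which proves (a). Taking $v$ supported on two agents gives, for tangent $u_k,v_l$,
$$w_k\langle u_k,A^{kl}v_l\rangle=-w_l\langle v_l,A^{lk}u_k\rangle.\tag{1}$$

The first claim of (b) follows from the definition of $d$. Let $u,v$ be tangent profiles whose components have $\ell_1$-norm at most one. Then $2v$ is a difference of two points of $\Delta$, so $|\langle u_k,F_k(v)\rangle|\le1$. Put $a_{kl}=|\langle u_k,A^{kl}v_l\rangle|$. Changing the signs of the $v_l$ shows that $\sum_la_{kl}\le1$. Exchanging $u$ and $v$ and using (1) gives $\sum_kw_ka_{kl}\le w_l$.

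Now write $x_l-y_l=c_lv_l$ with $c_l=\|x_l-y_l\|_1$. Choose $u_k$ so that $\operatorname{osc}F_k(x-y)=2\langle u_k,F_k(x-y)\rangle$. This is at most $2\sum_la_{kl}c_l$. By Jensen's inequality,
$$\sum_kw_k\Big(\sum_la_{kl}c_l\Big)^m\le\sum_{k,l}w_ka_{kl}c_l^m\le\sum_lw_lc_l^m.\qquad\square$$

**Proposition 2.** *Let $R>0$ and $\|v\|,\|h\|\le R$. Then:*

*(a) $\|\varphi(v)-\varphi(h)\|_*\le\sigma R^{m-2}\|v-h\|$ and $D(v,h)\le\frac\sigma2R^{m-2}\|v-h\|^2$.*

*(b) $\|\varphi(v)-\varphi(h)\|_*^2\le6\sigma R^{m-2}D(v,h)$.*

*(c) $D(v,h)+D(h,v)=\langle v-h,\varphi(v)-\varphi(h)\rangle_w\ge(\|v\|-\|h\|)(\|v\|^{m-1}-\|h\|^{m-1})$.*

*Proof.* For one agent and $v\ne0$, the second derivative of $\|v\|_q^m/m$ in direction $a$ is
$$(m-q)\|v\|_q^{m-2q}\Big(\sum_i|v_i|^{q-1}a_i\operatorname{sign}v_i\Big)^2+(q-1)\|v\|_q^{m-q}\sum_i|v_i|^{q-2}a_i^2 .$$
By Hölder's inequality this is at most $\sigma\|v\|_q^{m-2}\|a\|_q^2$. A second application bounds the weighted sum over agents by $\sigma\|v\|^{m-2}\|a\|^2$. The Hessian is positive semidefinite, so the corresponding bilinear bound holds too. Integrating along the segment from $h$ to $v$ gives (a). A non-constant component vanishes at most once on the segment, which does not affect the integral.

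For (b), let $\gamma=\|\varphi(v)-\varphi(h)\|_*\le2R^{m-1}$. This is the norm of the gradient of $D(\cdot,h)$ at $v$. Move from $v$ a distance $\lambda=\gamma/(3\sigma R^{m-2})\le R/m$ in the direction of steepest descent. Since $(1+1/m)^{m-2}\le3$, part (a) gives
$$0\le D(v,h)-\gamma\lambda+\tfrac32\sigma R^{m-2}\lambda^2=D(v,h)-\frac{\gamma^2}{6\sigma R^{m-2}} .$$

For (c), expand the pairing and apply Hölder's inequality to the two cross terms. $\square$

## 3 Learning in Near Network Zero-Sum Games

We first define the rule and bound its regret. We then prove approximate convergence.

### 3.1 Layered Q-Learning

The agents share the numbers $m$ and $n$ and a *schedule*. This is a non-decreasing, unbounded sequence with $1\le H_\tau\le\tau^{1/22}$ and $H_{2\tau}\le2H_\tau$. Put
$$\Lambda=100\sigma,\quad\kappa_j=\Lambda j,\quad\mu_j=\kappa_1\cdots\kappa_j,\quad\beta_j=\mu_j^{-16},\quad\eta_\tau=\frac{H_\tau^5}{\sqrt\tau}.$$
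Note that $\eta_\tau\le H_\tau^{-6}$. Layer $j\ge1$ is *active* in round $\tau$ if $1/\beta_j\le H_\tau$. Let $J(\tau)$ be the number of active layers.

Each agent also runs a *base learner*, which proposes a strategy $z(\tau)\in\Delta_k$. For $K\ge1$ we call it *$K$-slow* if $\|z(\tau+1)-z(\tau)\|_1\le K/\sqrt\tau$ for all $\tau$.

**Definition 1 (Layered Q-Learning).** The agent keeps vectors $Q_1,Q_2,\dots\in\mathbb R^{n_k}$, initially zero. In round $\tau$ it proceeds as follows.

1. Form $s=z(\tau)+\sum_j\mu_j\varphi(Q_j(\tau))$ and its positive part $s^+$.
2. Play $x(\tau)=s^+/\|s^+\|_1$, or the uniform strategy if $s^+=0$. Observe $r(\tau)\in[0,1]^{n_k}$.
3. Set $\rho=\|s-x(\tau)\|_1$. Set $\nu=\operatorname{sign}s$ if $\|s^+\|_1\ge1$, and $\nu=(-1,\dots,-1)$ otherwise. Form the penalised reward $g=r(\tau)-(1+H_\tau\rho)\nu$.
4. For each active layer set $Q_j(\tau+1)=(1-\eta_\tau\beta_j)Q_j(\tau)+\eta_\tau\beta_j\,g$.

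Step 4 is the usual Q-update. Higher layers forget more slowly and carry more weight. Only $O(\log\tau)$ layers are active.

### 3.2 Regret

**Theorem 1.** *For any base learner, any rewards in $[0,1]^{n_k}$ and any $t$,*
$$\sum_{\tau\le t}\langle r(\tau),z(\tau)-x(\tau)\rangle\le2H_t^{10}\sqrt t .$$

The proof rests on two lemmas about a single agent. The first allows us to argue as though $s$ itself were played.

**Lemma 1.** *In any round, for all $y\in\Delta_k$ and $h\in\mathbb R^{n_k}$, we have $\rho\le\|s-y\|_1$, $\|x-y\|_1\le2\|s-y\|_1$, and*
$$\langle g-h,s-y\rangle\le\langle r-h,x-y\rangle+\frac{\|h\|_\infty^2}{4H_\tau}.$$

*Proof.* Write $s=s^+-s^-$. Then $\rho=\|s^-\|_1+\big|\|s^+\|_1-1\big|$. In either case of step 3, it follows that $\langle\nu,s-y\rangle\ge\rho$. Since $\|\nu\|_\infty\le1$, this gives the first claim, and the triangle inequality gives the second. Finally,
$$\langle g-h,s-y\rangle\le\langle r-h,x-y\rangle+(1+\|h\|_\infty)\rho-(1+H_\tau\rho)\rho,$$
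and we maximise over $\rho$. $\square$

**Lemma 2.** *Let $\epsilon_\tau=H_\tau^{10}/\sqrt\tau$, so that $\epsilon_\tau\le1/H_\tau$. In any round $\tau$ with $J=J(\tau)\ge1$, and for all $j$,*
$$\|Q_j\|_q^m\le H_\tau,\qquad\mu_J\|Q_J\|_q^m\le2,\qquad\|g-Q_j\|_q\le H_\tau^2.\tag{2}$$
*Moreover, for any vectors $h_1,\dots,h_J$,*
$$\sum_{j\le J}\frac{\mu_j}{\beta_j}\Big[D(Q_j(\tau+1),h_j)-D(Q_j(\tau),h_j)\Big]\le\eta_\tau\Big[\sum_{j\le J}\mu_j\langle g-Q_j,\varphi(Q_j)-\varphi(h_j)\rangle+\epsilon_\tau\Big].\tag{3}$$

*Proof.* Let $E(\tau)=\sum_j\mu_j\|Q_j(\tau)\|_q^m/(m\beta_j)$. We show by induction that $E(\tau)\le2/(m\beta_{J(\tau)})$, and derive (2) and (3) on the way. When the first layer becomes active, $E=0$.

Assume the bound in round $\tau$, and write $H=H_\tau\ge\mu_J^{16}$. The first two claims of (2) follow at once, as does $\sum_j\mu_j\|Q_j\|_q^m\le2\beta_1H$. By Lemma 1,
$$\rho\le\|s-z\|_1\le e\sum_{j\le J}\mu_j\big(1+\|Q_j\|_q^m\big)\le e(2\mu_J+2\beta_1H)\le H/10 .$$
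Hence $\|g\|_q\le e(2+H^2/10)$, which gives the third claim.

Each $Q_j$ therefore moves by at most $\eta_\tau\beta_jH^2\le1/m$. Proposition 2(a), with radius $(1+1/m)H^{1/m}$, gives
$$\sum_j\frac{\mu_j}{\beta_j}D(Q_j(\tau+1),Q_j(\tau))\le\frac{e\sigma}2\eta_\tau^2H^5\sum_j\mu_j\beta_j\le\eta_\tau\epsilon_\tau .$$
Now (3) follows from the identity
$$D(Q',h)-D(Q,h)=\langle Q'-Q,\varphi(Q)-\varphi(h)\rangle+D(Q',Q).$$

Take all $h_j=0$ in (3), and apply Lemma 1 with $y=z$ and $h=0$. Since $\sum_j\mu_j\|Q_j\|_q^m\ge m\beta_JE$, we obtain
$$E(\tau+1)\le E(\tau)+\eta_\tau\big[\langle r,x-z\rangle-m\beta_JE(\tau)+\epsilon_\tau\big].\tag{4}$$
Here $\langle r,x-z\rangle+\epsilon_\tau\le2$ and $\eta_\tau m\beta_J\le1$. So $E(\tau+1)\le2/(m\beta_J)\le2/(m\beta_{J(\tau+1)})$. $\square$

*Proof of Theorem 1.* Until a layer is active, $x=z$. Afterwards,
$$1/\eta_\tau-1/\eta_{\tau-1}\le\tau^{-1/2}\le1/H_\tau\le\beta_{J(\tau)}.$$
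Thus (4) gives
$$\langle r,z-x\rangle\le\frac{E(\tau)}{\eta_{\tau-1}}-\frac{E(\tau+1)}{\eta_\tau}+\epsilon_\tau .$$
The sum telescopes, and $\sum_{\tau\le t}\epsilon_\tau\le2H_t^{10}\sqrt t$. $\square$

### 3.3 Approximate Convergence

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $Z$ be a weighted NZSG with weights $w$, and let $0<\delta\le1/2$. Let all agents run Layered Q-Learning with the same $m$, $n$ and schedule, and with $K$-slow base learners. Let $t$ satisfy*
$$H_t\ge(K\sigma\delta^{-m})^C .$$
*Suppose that in each round $\tau\in[t/2,t]$ the agents receive their reward vectors at $x(\tau)$ in a game $G_\tau$ with payoffs in $[0,1]$ and $d(G_\tau,Z)\le\delta$. Earlier rewards may be arbitrary in $[0,1]$. Then*
$$\Big(\sum_kw_k\operatorname{gap}_k^{G_t}(x(t))^m\Big)^{1/m}\le C\,m^4\sigma^2\,\delta\ln^3(1/\delta).$$

The rule does not depend on $Z$, $w$ or $\delta$, so the theorem applies to all admissible choices of them at once.

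For a concrete base learner, take exponential weights with rate $\gamma_\tau=\sqrt{8\ln n_k/\tau}$. Its regret is $O(\sqrt{t\ln n})$ [22, Theorem 2.3]. Its exponents change by at most $\gamma_\tau$ per round, and softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. It is therefore $\sqrt{8\ln n}$-slow.

**Corollary 1.** *Fix $0<\theta\le1/2$. Let all agents use this base learner, with $m=\max(2,\ln N)$ and $H_\tau=\tau^{\theta/11}$. Each has regret $O(\sqrt{t\ln n}+t^{1/2+\theta})$ against arbitrary rewards in $[0,1]$. Suppose the games played have payoffs in $[0,1]$ and stay within $\delta\le1/2$ of one NZSG. Then $x(t)$ is an*
$$O\big(\delta\ln^3(1/\delta)\ln^6(Nn)\big)\text{-approximate Nash Equilibrium}$$
*for all $t\ge\big(N^{\ln(1/\delta)}\ln(Nn)\big)^{O(1/\theta)}$. If the distance to the NZSG tends to zero, so do all gaps.*

This follows from Theorems 1 and 2, because $N^{1/m}\le e$.

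The idea of the proof of Theorem 2 is as follows. On the time scale of layer $j$, the higher layers are almost frozen. Layers $1,\dots,j$ then learn a regularised version of $Z$, and the perturbation keeps layer $j$ slightly away from its equilibrium. The faster layers absorb this error, at the price of a small increase in their Q-values. The sum of these increases over all layers bounds the gap.

**Setting up.** Put $t_0=\lceil t/2\rceil$, $H=H_{t_0}$ and $J=J(t)$. On $[t_0,t]$ we have $H\le H_\tau\le2H$, so all layers below $J$ are active throughout. By taking $C$ large we may assume
$$H\ge K(28\Lambda)^{448}\delta^{-49m}.$$
Define
$$L=28+m\ln(1/\delta),\qquad R_*=10^6m\sigma^2L^3\delta .$$
We will bound the power mean of the gaps by $9R_*$, which suffices. Gaps are at most one, so we may assume $R_*<1$.

Since $j!\ge j^{j/2}$, we have $\mu_j\ge\Lambda^{j-14}\kappa_j^{14}$ for $j\ge28$. Consequently
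$$\mu_j\kappa_j^{-14}\ge\delta^{-m}/H\ \text{ for all }j,\qquad\mu_j\kappa_j^{-14}\ge\delta^{-m}\ \text{ for }j>L.\tag{5}$$
Also $J\ge28$, and $\mu_J\ge\mu_{J+1}^{13/14}\ge H^{13/224}$. Hence
$$4\kappa_J/\sqrt{\mu_J}\le\mu_J^{-5/14}\le H^{-1/49}\le\delta^m.\tag{6}$$

We measure time by $c(a,b)=\sum_{a\le\tau<b}\eta_\tau$. For $j<J$, a *$j$-window* is an interval $[a,b]\subseteq[t_0,t]$ with
$$\kappa_j/\beta_j\le c(a,b)\le2\kappa_j/\beta_j.$$
Since $2\kappa_j/\beta_j\le1/(2\beta_{j+1})$, each window has $c$-length at most $H$. One window for each $j<J$ has total $c$-length at most $2H$.

From now on $Q_j,z,s,x,g,r$ denote profiles. Call $(y,h)$ an *equilibrium pair* if $y\in\Delta$ and
$$\langle F(y)-h,\;y'-y\rangle_w\le0\quad\text{for all }y'\in\Delta .\tag{7}$$
Thus $y$ is a Nash Equilibrium of $Z$ after $h$ is subtracted from the rewards. For two such pairs, adding their inequalities and using Proposition 1(a) gives
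$$\langle h'-h,\;y'-y\rangle_w\le0.\tag{8}$$

Let $M_j=\mu_1+\dots+\mu_j$, so that $M_j\le1.01\mu_j$. Let
$$s^j(\tau)=z(\tau)+\sum_{i>j}\mu_i\varphi(Q_i(\tau)),$$
so that $s^0=s$. The *$j$-equilibrium at round $a$* is the equilibrium pair with
$$y=s^j(a)+M_j\varphi(h).$$
This equation makes $h$ a continuous function of $y$. Then (7) is a continuous variational inequality on a compact convex set, and so has a solution. The solution is unique by (8) and the strict monotonicity of $\varphi$.

Finally, for $R\ge R_*$ set
$$\omega_j=\kappa_j^{-5}+10\chi_j\sigma\delta/R,$$
where $\chi_j=1$ if $j\le L$ and $\chi_j=0$ otherwise. The choice of $R_*$ ensures that
$$\sum_{j\ge1}\sqrt{\kappa_j\omega_j}\le\frac2{\Lambda^2}+\sqrt{\frac{10\Lambda\sigma L^3\delta}R}\le\frac1{12\sqrt m}.\tag{9}$$

The next lemma shows that layer $j$ settles within one window.

**Lemma 3.** *Let $R_*\le R\le H$. Let $[a,b]$ be a $j$-window on which $\|Q_i\|\le R$ for all $i$. Suppose the $j$-equilibrium $(y,h)$ at round $a$ has $\|h\|\le R$. Put $\xi=s^{j-1}(b)-s^j(a)-\mu_j\varphi(h)$. Then*
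$$\|\varphi(Q_j(b))-\varphi(h)\|_*\le\omega_jR^{m-1},\qquad\|\xi\|_*\le\mu_j\omega_jR^{m-1}.$$

*Proof.* Write $\kappa=\kappa_j$, $\ell=c(a,b)$ and $B=\kappa^{-12}\mu_jR^m$. By (5) and $R\ge\delta$,
$$\max(1,R,R^2)/H\le B/\kappa^2.\tag{10}$$
Set $h_i=h$ for $i\le j$, and $h_i=Q_i(a)$ for $j<i\le J$. For $\tau\in[a,b]$ define
$$d_i=\|\varphi(Q_i(\tau))-\varphi(h_i)\|_*,\qquad\zeta=z(\tau)-z(a),\qquad P=\|\zeta\|_*+\sum_{i>j}\mu_id_i .$$
By the definition of the $j$-equilibrium,
$$s-y=\zeta+\sum_i\mu_i\big(\varphi(Q_i)-\varphi(h_i)\big).\tag{11}$$

*Step 1: the slow parts barely move.* For an active layer $i>j$,
$$Q_i(\tau+1)-Q_i(\tau)=\frac{\beta_i}{\beta_1}\big(Q_1(\tau+1)-Q_1(\tau)\big)+\eta_\tau\beta_i\big(Q_1(\tau)-Q_i(\tau)\big).$$
Sum this from $a$, or from the activation of layer $i$ if that is later. We obtain
$$\|Q_i(\tau)-h_i\|\le2R\beta_i(1/\beta_1+\ell)\le4R\beta_i\ell .$$
Now $\sum_{i>j}\mu_i\beta_i\le2\kappa^{-15}\mu_j\beta_j$, so Proposition 2(a) gives $R\sum_{i>j}\mu_id_i\le16\sigma B/\kappa^2$. Slowness of the base learners gives $\|\zeta\|_*\le K\ell/H^5\le H^{-3}$. Using (10) and $D(Q_i,h_i)\le\|Q_i-h_i\|d_i$, we conclude that
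$$RP\le\frac B\kappa,\qquad\sum_{i>j}\frac{\mu_i}{\beta_i}D(Q_i,h_i)\le4R\ell P\le\frac{8B}{\beta_j}.\tag{12}$$

*Step 2: an energy inequality.* Let
$$V(\tau)=\sum_{i\le J}\frac{\mu_i}{\beta_i}D(Q_i(\tau),h_i).$$
Sum (3) over the agents with weights $w_k$. If layer $J$ is not yet active, then $Q_J=h_J=0$ and it contributes to neither side. By (11),
$$\frac{V(\tau+1)-V(\tau)}{\eta_\tau}\le\langle g-h,s-y-\zeta\rangle_w-\sum_i\mu_i\langle Q_i-h,\varphi(Q_i)-\varphi(h_i)\rangle_w+\frac1H .$$

We bound these terms in turn. By (2), $\|g-h\|\le5H^2$, so $\zeta$ contributes at most $5/H$. The layers $i>j$ contribute at most $2RP$. Lemma 1, together with (7) and Proposition 1(a), gives
$$\langle g-h,s-y\rangle_w\le I+\frac{R^2}{4H},\qquad\text{where }I=\langle r-F(x),x-y\rangle_w .$$
Therefore
$$\frac{V(\tau+1)-V(\tau)}{\eta_\tau}\le I-\sum_{i\le j}\mu_i\big[D(Q_i,h)+D(h,Q_i)\big]+\frac{7B}{\kappa^2}+\frac{2B}\kappa.\tag{13}$$

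*Step 3: the perturbation.* Since $d(G_\tau,Z)\le\delta$, we have $I\le\frac\delta2\sum_kw_k\|x_k-y_k\|_1$.

If $j>L$, we use $I\le1\le B/\kappa^2$, which holds by (5).

If $j\le L$, Lemma 1 and (11) give
$$I\le3\delta\|s-y\|_*\le3RP+3\delta\sum_{i\le j}\mu_id_i .$$
By Young's inequality and Proposition 2(b), for $i\le j$,
$$3\delta d_i\le D(h,Q_i)+\tfrac{27}2\sigma\delta^2R^{m-2}.$$

Also, (12) shows that $\sum_{i\le j}\mu_iD(Q_i,h)\ge\beta_jV-8B$. In both cases, then, (13) yields
$$V(\tau+1)\le(1-\eta_\tau\beta_j)V(\tau)+\eta_\tau\big(9B+14\chi_j\sigma\delta^2\mu_jR^{m-2}\big).\tag{14}$$

*Step 4: conclusion.* At round $a$ the layers above $j$ contribute nothing to $V$, and $D(Q_i,h)\le4R^m$. So $V(a)\le8\mu_jR^m/\beta_j$. As $\kappa\ge200$, this gives $e^{-\kappa}V(a)\le B/(2\beta_j)$. Iterating (14) over the window,
$$D(Q_j(b),h)\le\frac{\beta_j}{\mu_j}V(b)\le10\kappa^{-12}R^m+14\chi_j\sigma\delta^2R^{m-2}.$$
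By Proposition 2(b), at round $b$ we have $d_j\le(\frac12\kappa^{-5}+10\chi_j\sigma\delta/R)R^{m-1}$. Both claims follow, because $\|\xi\|_*\le\mu_jd_j+P$ and $P\le\kappa^{-13}\mu_jR^{m-1}$. $\square$

We now pass from the slowest layer to the fastest.

**Lemma 4.** *Let $R_*\le R\le H$, and suppose that $\|Q_i\|\le R$ for all $i$ on $[t',t]$, where $t'\ge t_0$. Let $b\le t$ satisfy $c(t',b)\ge2H$. Then:*

*(a) $\|Q_i(b)\|\le(1-\frac1{2m})R$ for all $i$.*

*(b) Some equilibrium pair $(y,h)$ has $\|h\|\le R$ and $\|s(b)-y\|_*\le R^{m-1}/e$.*

*Proof.* By convexity and $(1-1/m)^{m-1}\ge1/e$,
$$(A+uR)^{m-1}-A^{m-1}\ge\frac me\,uR^{m-1}\qquad\text{for }A\ge(1-\tfrac1m)R,\ u\ge0.\tag{15}$$
By (2) and (6), $\|Q_J\|^m\le2/\mu_J\le\delta^m$ throughout $[t_0,t]$. Higher layers are zero. This proves (a) for $i\ge J$.

Fix $i<J$. Since $\eta_\tau\le1$, we can choose rounds
$$t'\le a_{J-1}<\dots<a_i<a_{i-1}=b$$
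such that each $[a_j,a_{j-1}]$ is a $j$-window. Let $(y^j,h^j)$ be the $j$-equilibrium at round $a_j$. Put
$$A_j=R\Big(1-\frac1m+3\sum_{l=j+1}^{J-1}\sqrt{\kappa_l\omega_l/m}\Big).$$
By (9), $A_j\le(1-\frac3{4m})R$. We claim that $\|h^j\|\le A_j$ for $j=J-1,\dots,i$.

For $j=J-1$, we have $M_{J-1}\varphi(h^{J-1})=y^{J-1}-z-\mu_J\varphi(Q_J)$ at round $a_{J-1}$. The right side has dual norm at most $2+2\sqrt{\mu_J}$. By (6),
$$\|h^{J-1}\|^{m-1}\le4\kappa_J/\sqrt{\mu_J}\le\delta^m.$$
So $\|h^{J-1}\|\le\delta\le A_{J-1}$.

Suppose the claim holds for some $j>i$. Then Lemma 3 applies to $[a_j,a_{j-1}]$. With its vector $\xi$,
$$y^{j-1}-y^j=\xi+M_{j-1}\big(\varphi(h^{j-1})-\varphi(h^j)\big).$$
Substitute this into (8). As $\mu_j/M_{j-1}\le\kappa_j$, we get
$$\langle h^{j-1}-h^j,\varphi(h^{j-1})-\varphi(h^j)\rangle_w\le\kappa_j\omega_jR^{m-1}\|h^{j-1}-h^j\| .$$
If $\|h^{j-1}\|\le A_j$, there is nothing to prove. Otherwise write $\|h^{j-1}\|=A_j+uR$ with $u>0$. Proposition 2(c) and (15) give
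$$\frac me\,u^2\le(2+u)\kappa_j\omega_j .$$
By (9), $\kappa_j\omega_j\le1/(144m)$. This forces $u\le1$, and then $u\le3\sqrt{\kappa_j\omega_j/m}$. The claim follows.

Apply Lemma 3 once more, to $[a_i,b]$. It gives
$$\|Q_i(b)\|^{m-1}\le A_i^{m-1}+\omega_iR^{m-1}.$$
Since $\omega_i\le1/(4e)$, inequality (15) with $u=1/(4m)$ proves (a).

For (b), take $i=1$. In the last window $\xi=s(b)-y^1$, and $\|\xi\|_*\le\kappa_1\omega_1R^{m-1}\le R^{m-1}/e$. $\square$

*Proof of Theorem 2.* By (2), $\|Q_i\|\le H$ on $[t_0,t]$ for all $i$. Start from $R=H$. Lemma 4(a) replaces $R$ by $\max\big(R_*,(1-\frac1{2m})R\big)$ after a delay of $c$-length at most $3H$. At most $2m\ln(H/\delta)+1$ such steps bring $R$ to $R_*$.

These steps and one more have total $c$-length at most $H^4$. On the other hand,
$$c(t_0,t)\ge(t-t_0)H^5/\sqrt t\ge H^5.$$
We may therefore apply Lemma 4(b) at round $t$ with $R=R_*$. Let $(y,h)$ be the resulting pair.

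Put $x=x(t)$, $s=s(t)$ and $c_k=\|x_k-y_k\|_1$. By Lemma 1, $c_k/2\le\min(1,e\|s_k-y_k\|_{q'})$. Since $m'\le m$,
$$\sum_kw_k(c_k/2)^m\le\sum_kw_k(c_k/2)^{m'}\le(e\|s-y\|_*)^{m'}\le R_*^m .$$

By (7), $\operatorname{gap}_k^Z(y)\le2\|h_k\|_q$. Passing from $Z$ to $G_t$ and from $y$ to $x$ gives
$$\operatorname{gap}_k^{G_t}(x)\le\delta+\operatorname{osc}F_k(x-y)+2\|h_k\|_q+\tfrac12c_k\operatorname{osc}F_k(y).$$
By Proposition 1(b) and Minkowski's inequality, the weighted $m$-th power mean of the right side is at most
$$\delta+4R_*+2R_*+2R_*\le9R_*.\qquad\square$$

*Remark.* Like the result of [3], Theorem 2 does not assert that $x(t)$ converges. It confines all late iterates to a set of approximate equilibria, within which they may keep moving.

## 4 Examples on Near NZSG

We now show that the dependence on $\delta$ is nearly optimal, and that (QLD) does not attain it.

**A Lower Bound for Every Rule.** Let $Z$ be the zero game. In each round, pay each agent $\delta$ for its currently least likely action and nothing otherwise. These games are within $\delta$ of $Z$, and every gap is at least $\delta/2$. So the equilibrium bound of Corollary 1 is optimal up to its logarithmic factors.

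**Standard Q-Learning.**

**Proposition 3.** *Let $0<\delta\le1/4$. All games below have payoffs in $[0,1]$.*

*(a) There is a fixed four-agent game within $\delta$ of an NZSG, and an interior initial condition, with the following property. For every continuous exploration rate $T(t)\ge0$ tending to zero, (QLD) satisfies $\liminf_t\max_k\operatorname{gap}_k(x(t))\ge1/16$.*

*(b) For every constant $T>0$, there is a time-varying two-agent game within $\delta$ of one NZSG and an interior trajectory of (QLD) with $\limsup_t\max_k\operatorname{gap}_k(x(t))\ge\sqrt\delta/8$.*

*Proof.* Give each agent the actions $\pm1$, and write $a_k=\tanh v_k$ for its mean action. Let agent $k$ receive $\frac12+\frac14a_kp_k$, where $p_k$ does not depend on its own action. Then (QLD) reads $\dot v_k=p_k/4-Tv_k$, and $\operatorname{gap}_k=(|p_k|-a_kp_k)/4$.

(a) Take two weakly coupled copies of matching pennies:
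$$p_1=a_2+\delta a_3,\quad p_2=-a_1+\delta a_4,\quad p_3=a_4+\delta a_1,\quad p_4=-a_3+\delta a_2 .$$
Start at a non-zero point of the invariant set $v_1=v_3$, $v_2=v_4$. The function $W=\ln\cosh v_1+\ln\cosh v_2$ stays positive and satisfies
$$\dot W=\tfrac\delta4(a_1^2+a_2^2)-T(t)(a_1v_1+a_2v_2).$$
On any set $\{W\le M\}$, both brackets are comparable to $W$. So for all large $t$, $\dot W$ is at least a positive multiple of $W$ there. It follows that $W\to\infty$, and hence $\max(|a_1|,|a_2|)\to1$. The claim follows from
$$\operatorname{gap}_1+\operatorname{gap}_2\ge\tfrac14(1-2\delta)(|a_1|+|a_2|).$$

(b) Suppose first that $T\ge\sqrt\delta/2$. Take a constant-sum game in which the two actions of agent 1 pay $0$ and $\min(T,1)$, whatever agent 2 does. The limiting probability of the worse action is at least $1/(1+e)$. So the limiting gap, which is also the limiting average regret, is at least $\min(T,1)/4\ge\sqrt\delta/8$.

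Now suppose that $T<\sqrt\delta/2$. Let $\bar v(t)$ be the solution through $(\sqrt\delta,0)$ of
$$\dot v_1=\tfrac14\tanh v_2,\qquad\dot v_2=-\tfrac14\tanh v_1 .$$
It conserves $W$, so it is periodic and $\|\bar v\|_\infty\le\sqrt\delta$. Take
$$p_1=a_2+4T\bar v_1(t),\qquad p_2=-a_1+4T\bar v_2(t).$$
This game is within $2T\sqrt\delta\le\delta$ of matching pennies, and $\bar v$ solves (QLD) in it. At each return to $(\sqrt\delta,0)$, agent 2 has gap $\frac14\tanh\sqrt\delta\ge\sqrt\delta/8$. $\square$

## 5 Conclusion

Robust last-iterate behaviour near network zero-sum games does not have to be paid for with linear regret. With observed reward vectors and shared parameters, Q-values on many time scales keep every late iterate at an equilibrium error almost linear in the distance from strict competition. The agents do not need to know that distance.

Several questions remain. We do not know whether the logarithmic factors are necessary, or whether regret exactly $O(\sqrt{t\log n})$ is compatible with the same guarantee. The waiting time in Corollary 1 is polynomial in $N$ for fixed $\delta$, and in $1/\delta$ for fixed $N$, but not in both together. It would also be useful to treat bandit feedback and agents without a common clock.
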